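# The Minimax Cost of Commitment in Option-Based Hierarchical RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Long options save deliberation costs, but they expose an agent to the errors of its model. Lefebvre & Durand (2026) measure this tradeoff by the *commitment loss*. For a maximum-likelihood model built from $n$ samples per state–action pair, their bound has a statistical term proportional to the option duration $1/\beta$, and it suggests a termination probability $\beta$ of order $n^{-1/4}$. We determine the worst-case commitment loss up to universal constants, for every sample size and every termination threshold, when deliberation costs are at most the reward scale. The statistical price of commitment is proportional to the continuation probability $1-\beta$, and its leading term scales with the square root of the deliberation cost. This improves the previous statistical term by a factor of order at least $1/(\beta\sqrt{1-\gamma})$. The resulting tradeoff is affine in $\beta$: one should plan with one-step options below an explicit sample size, and with all options above it. We prove that this rule is minimax optimal among all learners.

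---

An agent in hierarchical reinforcement learning (HRL) selects options, each of which controls the system for several steps (Sutton et al., 1999). When every selection carries a deliberation cost (Harb et al., 2018), the agent has a reason to prefer long options. When its model is estimated, it also has a reason to be careful, since a running option may meet situations that the model did not anticipate.

Lefebvre & Durand (2026) quantify these two effects for an agent restricted to options that terminate with probability at least $\beta_{\rm eval}$ per step. Write $H=1/(1-\gamma)$, let $\beta_{\min}$ be the smallest available termination probability, and let $L$ be of order $\log(|\mathcal S||\mathcal A|/\delta)$. Their Theorem 3.2 bounds the commitment loss by

$$
\gamma C_{\max}H(\beta_{\rm eval}-\beta_{\min})+O\!\left(\frac{R_{\max}H^2}{\beta_{\rm eval}}\sqrt{\frac{|\mathcal S|+L}{n}}\right). \tag{1}
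$$

To our knowledge this is the best available bound, and no matching lower bound is known. Without options, the optimal rate is $R_{\max}\sqrt{H^3L/n}$ (Zurek & Chen, 2026). That result does not carry over by adding the running option to the state, because it needs independent samples for different state–action pairs, whereas all options share the same samples. Our lower bounds show that options can indeed make the problem harder.

**Contributions** For $C_{\max}\le R_{\max}$, we replace the second term of (1) by a constant multiple of

$$
R_{\max}\sqrt{\frac{H^3L}{n}}+(1-\beta_{\rm eval})\left(\sqrt{\frac{C_{\max}R_{\max}H^3d}{n}}+\frac{R_{\max}H^2d}{n}\right),
$$

for the same planner and the same data (Theorem 3.2). Here $d\le|\mathcal S|$. Moreover, $d$ is at most the logarithm of the number of options once $n\ge H|\mathcal S|$, which is well before (1) becomes informative. We then prove that every term is necessary (Theorem 4.2). Finally, we derive a termination rule that no learner can improve by more than a constant factor in the worst case (Corollaries 3.3 and 4.3).

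## 1. Background

Let $M=(\mathcal S,\mathcal A,P,R,\gamma)$ be a finite MDP with known rewards in $[0,R_{\max}]$ and $\gamma\in(0,1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Options** An option $o$ has a deterministic intra-option policy $\pi_o$, taken from a finite set $\Pi$, and a termination rule. Every option is available in every state.

**Semi-Markov Decision Process (SMDP)** A meta-policy $\mu$ maps states to options. At time zero and after each termination, the agent in state $s$ starts the option $\mu(s)$ and pays $C(s,\mu(s))\in[0,C_{\max}]$. We write $V_M^\mu$ for the expected discounted sum of rewards minus costs, and $V^\star_{M,\mathcal O}$ for its maximum over meta-policies with values in an option class $\mathcal O$. With $\bar R:=R_{\max}+C_{\max}$, all values lie in an interval of length $\bar RH$.

## 2. Commitment Loss in Option-Based SMDPs

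This section recalls the framework of Lefebvre & Durand (2026).

### 2.1. Structure and Notation

The option class is $\mathcal O=\Pi\times B$ for a finite set $B\subset(0,1]$ with minimum $\beta_{\min}$. After each step, the option $o=(\pi,\beta)$ terminates with probability $\beta(o)=\beta$, independently of everything else. A threshold $\beta_{\rm eval}\in B$ defines the subclass $\mathcal O_{\rm eval}=\{o\in\mathcal O:\beta(o)\ge\beta_{\rm eval}\}$.

**Assumption 2.1** (One-step options and duration-free costs). We have $1\in B$, and $C(s,(\pi,\beta))=C(s,\pi)$ does not depend on $\beta$.

Both conditions hold in the experiments of Lefebvre & Durand (2026), and a condition like the second is needed for (1) itself. Indeed, suppose that all states are absorbing with zero reward, that options with rate $\beta_{\min}$ are free, and that all others cost $C_{\max}$. Any threshold above $\beta_{\min}$ then loses $C_{\max}(1+\gamma H\beta_{\rm eval})$ even with a perfect model. Lemma 3.1 below also gives a variance bound without Assumption 2.1.

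### 2.2. Commitment Loss

**Definition 2.2** (Commitment loss). For a meta-policy $\mu$, let $\mathrm{Loss}(\mu)=\|V^\star_{M,\mathcal O}-V_M^\mu\|_\infty$. The *plug-in planner* returns a meta-policy $\hat\mu$ that is optimal over $\mathcal O_{\rm eval}$ in an approximate model $\widehat M$. The commitment loss is $\mathrm{Loss}(\hat\mu)$.

By the triangle inequality,

$$
\mathrm{Loss}(\hat\mu)\le\underbrace{\|V^\star_{M,\mathcal O}-V^\star_{M,\mathcal O_{\rm eval}}\|_\infty}_{\text{deliberation cost}}+\underbrace{\|V^\star_{M,\mathcal O_{\rm eval}}-V_M^{\hat\mu}\|_\infty}_{\text{variance}}. \tag{2}
$$

**Lemma 2.3** (Deliberation cost; Lefebvre & Durand, 2026). *Under Assumption 2.1, the deliberation cost is at most $\gamma C_{\max}H(\beta_{\rm eval}-\beta_{\min})$.*

The original proof couples two trajectories. These can separate after an early termination, because the meta-policy may then select another intra-option policy. We therefore give a proof through Bellman inequalities (see Appendix A).

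## 3. Cost–Variance Tradeoff from Model Error

**Approximate model from finite data** We draw $n$ independent next states from each state–action pair, independently across pairs. The model $\widehat M$ replaces $P$ by the empirical kernel $\widehat P$. For $\delta\in(0,1)$, set

$$
L:=\log\frac{11|\mathcal S||\mathcal A|}{\delta},\qquad
d:=\begin{cases}\min\{|\mathcal S|,\,n\},& n<H|\mathcal S|,\\ \min\{|\mathcal S|,\,\log|\mathcal O|\},& n\ge H|\mathcal S|.\end{cases}
$$

**Lemma 3.1** (Variance). *Under Assumption 2.1, for every $n\ge1$, with probability at least $1-\delta$,*

$$
\|V^\star_{M,\mathcal O_{\rm eval}}-V_M^{\hat\mu}\|_\infty\lesssim \bar R\sqrt{\frac{H^3L}{n}}+(1-\beta_{\rm eval})\left(\sqrt{\frac{C_{\max}\bar RH^3d}{n}}+\frac{\bar RH^2d}{n}\right).
$$

*Without Assumption 2.1, the variance is $\lesssim\bar R\sqrt{H^3(d+L)/n}$ with the same probability.*

The proof splits the optimal value into the value of one-step control and a remainder (see Appendix B). The first part is the value of an ordinary MDP and is estimated at the ordinary rate. After a shift and a change of sign, the remainder is a discounted sum of nonnegative terms. It is at most $2(1-\beta_{\rm eval})\bar RH$ everywhere and at most $(1-\beta_{\rm eval})C_{\max}H$ at decision times, because commitment can gain no more than the costs it saves. Only this remainder pays the dimension $d$.

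**Cost–variance tradeoff** Substituting Lemmas 2.3 and 3.1 into (2) proves our main upper bound.

**Theorem 3.2** (Commitment loss from model error). *Under Assumption 2.1, for every $n\ge1$ and $\beta_{\rm eval}\in B$, with probability at least $1-\delta$,*

$$
\begin{aligned}
\mathrm{Loss}(\hat\mu)\le{}&\gamma C_{\max}H(\beta_{\rm eval}-\beta_{\min})+\kappa\bar R\sqrt{\frac{H^3L}{n}}\\
&+\kappa(1-\beta_{\rm eval})\left(\sqrt{\frac{C_{\max}\bar RH^3d}{n}}+\frac{\bar RH^2d}{n}\right),
\end{aligned}
$$

*where $\kappa$ is a universal constant.*

To compare with (1), let $C_{\max}\le R_{\max}$ and $\gamma\ge1/2$. Capped at the trivial value $\bar RH$, our statistical terms are always $\lesssim R_{\max}\sqrt{H^3(d+L)/n}$. This is smaller than the term in (1) by a factor of order

$$
\frac{\sqrt H}{\beta_{\rm eval}}\sqrt{\frac{|\mathcal S|+L}{d+L}}.
$$

Cheap deliberation or short options can increase the gain further.

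**Corollary 3.3** (Termination rule). *Under Assumption 2.1, choose*

$$
\beta_{\rm eval}=\begin{cases}1,& C_{\max}\,n<\bar RHd,\\ \beta_{\min},&\text{otherwise.}\end{cases}
$$

*Then, with probability at least $1-\delta$,*

$$
\mathrm{Loss}(\hat\mu)\lesssim\bar R\sqrt{\frac{H^3L}{n}}+(1-\beta_{\min})\min\left\{C_{\max}H,\ \sqrt{\frac{C_{\max}\bar RH^3d}{n}}\right\}.
$$

The bound of Theorem 3.2 is affine in $\beta_{\rm eval}$, so it suffices to compare the two endpoints (see Appendix C). Commitment is worth its statistical price once $n$ reaches the order of $Hd\bar R/C_{\max}$.

## 4. Optimality of the Cost–Variance Tradeoff

Minimizing an upper bound need not produce a good threshold. We now show that Theorem 3.2 describes the actual worst case.

### 4.1. Worst-Case Risk

Fix $|\mathcal S|\ge5$, $|\mathcal A|\ge2$, $\gamma\ge1/2$, $\delta\le1/16$, a set $B\ni1$, and $0<C_{\max}\le R_{\max}$. Fix also $N\ge\max\{|\mathcal A|,|B|\}$, where $N=\infty$ is allowed. An *instance* consists of an MDP with these parameters, a policy set with $|\Pi|\le N$, and a cost function satisfying Assumption 2.1. The case $N=\infty$ is the setting of (1), which places no restriction on $\Pi$.

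A *learner* knows everything except $P$ and maps the samples, possibly at random, to a meta-policy with values in $\mathcal O$. Its risk is

$$
\mathcal R:=\inf\{\varepsilon:\ \mathbb P(\mathrm{Loss}>\varepsilon)\le\delta\text{ on every instance}\}.
$$

Let $\mathcal R(\beta_{\rm eval})$ be the risk of the plug-in planner, under any rule for breaking ties, and let $\mathcal R^\star$ be the infimum of the risk over all learners. Put $d_N:=\min\{|\mathcal S|,\log N,n\}$.

### 4.2. Matching Lower Bounds

**Lemma 4.1** (Lower bounds). *For every $n\ge1$ and $\beta_{\rm eval}\in B$:*

*(a) $\mathcal R^\star\gtrsim R_{\max}H\min\{1,\sqrt{HL/n}\}$;*

*(b) $\mathcal R^\star\gtrsim(1-\beta_{\min})\min\{C_{\max}H,\sqrt{C_{\max}R_{\max}H^3d_N/n}\}$;*

*(c) $\mathcal R(\beta_{\rm eval})\gtrsim R_{\max}H\min\{1,(1-\beta_{\rm eval})Hd_N/n\}$;*

*(d) $\mathcal R(\beta_{\rm eval})\ge\gamma C_{\max}H(\beta_{\rm eval}-\beta_{\min})$.*

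All four bounds use a constant deliberation cost (see Appendix D). Part (a) is the known bound for ordinary MDPs (Zurek & Chen, 2026), adapted to options. In parts (b) and (c), the system occasionally enters one of many rare states, and each intra-option policy is safe in only half of them. An agent that replans at every step is always safe. An agent that commits must learn which half is more likely.

**Theorem 4.2** (Worst-case commitment loss). *Suppose that $N=\infty$ or $n\ge H|\mathcal S|$, and let $\xi:=R_{\max}Hd_N/(C_{\max}n)$. For every $\beta\in B$,*

$$
\mathcal R(\beta)\asymp\min\left\{R_{\max}H,\ \ R_{\max}\sqrt{\frac{H^3L}{n}}+C_{\max}H\Big[(\beta-\beta_{\min})+(1-\beta)\big(\sqrt\xi+\xi\big)\Big]\right\}.
$$

The result combines Theorem 3.2 with Lemma 4.1 (see Appendix E). It shows that worst-case model error does not keep compounding with duration. Options of mean length two already pay, up to a constant, the statistical price of arbitrarily long options. It also confirms that shortening options is a useful regularizer when $\xi\gg1$.

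**Corollary 4.3** (Minimax commitment loss). *Under the conditions of Theorem 4.2,*

$$
\mathcal R^\star\asymp R_{\max}H\min\Big\{1,\sqrt{HL/n}\Big\}+(1-\beta_{\min})\,C_{\max}H\min\big\{1,\sqrt\xi\big\},
$$

*and the plug-in planner with the rule of Corollary 3.3 attains this rate.*

This follows from Corollary 3.3 and parts (a) and (b) of Lemma 4.1 (see Appendix E). By part (d), a threshold of order $n^{-1/4}$ has risk of order at least $n^{-1/4}$ for as long as it exceeds $2\beta_{\min}$. The minimax risk decays as $n^{-1/2}$.

## 5. Related Work

**Commitment and planning horizon** Jiang et al. (2015) showed that a reduced discount factor regularizes planning in an estimated model, and Harutyunyan et al. (2019) studied a related tradeoff for discounting within options. The closest work is Lefebvre & Durand (2026), to whom the commitment loss, the decomposition (2) and Lemma 2.3 are due. Our Theorem 3.2 and Corollary 3.3 sharpen their results with the same numbers. Other analyses of options concern regret (Fruit & Lazaric, 2017) or sample each state–option pair separately (Khetarpal et al., 2021). A factor $\log|\Pi|$ also appears in agnostic policy learning (Jia et al., 2023), where the learner competes with a single policy from $\Pi$.

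**Planning with a generative model** The $H^3$ dependence for ordinary MDPs comes from the total-variance argument of Azar et al. (2013). Agarwal et al. (2020) introduced absorbing MDPs to decouple the empirical value from the samples, and Li et al. (2020) covered all sample sizes. Zurek & Chen (2026) obtained the sharp logarithm by Bellman residual bracketing. Lemma B.2(b) is a version of their bracketing argument, and we follow them in pairing each value function with its variance under the other kernel. Subtracting a reference value is potential-based shaping (Ng et al., 1999). The new ingredients are the bounds on the remainder, the comparison of models that they yield (Lemmas B.1 and B.4), and the lower bounds in Lemma 4.1(b,c).

## 6. Conclusion

We determined the worst-case commitment loss of maximum-likelihood planning and the minimax loss over all learners. Beyond the error of an ordinary MDP, commitment adds a term proportional to the probability of continuing an option. A single sample-size threshold therefore yields a minimax optimal choice of option class.

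**Limitations and future work** Our statements concern the worst case up to constants. On a particular MDP an intermediate threshold can be best, as in the experiments of Lefebvre & Durand (2026). The lower bounds assume $C_{\max}\le R_{\max}$. If the number of policies is restricted and $n<H|\mathcal S|$, our upper and lower bounds remain valid but need not match. We do not treat input drift or state-dependent termination.

## A. Proof of Lemma 2.3

Throughout the appendices, $c:=C_{\max}$ and $\rho:=1-\beta_{\rm eval}$. Inequalities and operations on functions are pointwise.

**The state–option chain.** We use the value of an option upon arrival in a state (Sutton et al., 1999). Let $\mathcal X=\mathcal S\times(\mathcal O_{\rm eval}\cup\{\bot\})$. The pair $(s,o)$ means that the agent has arrived in $s$ while running $o$, and that termination has not yet been drawn. The symbol $\bot$ marks the start, and $\beta(\bot):=1$. Under a meta-policy $\mu$, the option that acts next has law

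$$
\lambda^\mu(o'\mid s,o)=\beta(o)\mathbf 1\{o'=\mu(s)\}+(1-\beta(o))\mathbf 1\{o'=o\}.
$$

For any kernel $P$, write $P_{s,o}=P(\cdot\mid s,\pi_o(s))$ and define

$$
\begin{aligned}
(K_P^\mu f)(s,o)&=\sum_{o'}\lambda^\mu(o'\mid s,o)\,P_{s,o'}f(\cdot,o'),\\
r^\mu(s,o)&=\sum_{o'}\lambda^\mu(o'\mid s,o)\,R(s,\pi_{o'}(s))-\beta(o)C(s,\mu(s)).
\end{aligned}
$$

The matrix $G_P^\mu=(I-\gamma K_P^\mu)^{-1}$ is nonnegative with row sums $H$. The function $U_P^\mu=G_P^\mu r^\mu$ satisfies $U_P^\mu(s,\bot)=V_P^\mu(s)$, where we now index values by the kernel.

Let $U_P^\star$ and $V_P^\star$ be these functions for an optimal meta-policy over $\mathcal O_{\rm eval}$. Let $Q_P^\star(s,o)=R(s,\pi_o(s))+\gamma P_{s,o}U_P^\star(\cdot,o)$. All three take values in $\mathcal I:=[-cH,R_{\max}H]$. The Bellman equations are

$$
V_P^\star(s)=\max_{o\in\mathcal O_{\rm eval}}\{Q_P^\star(s,o)-C(s,o)\},\qquad U_P^\star(s,o)=\beta(o)V_P^\star(s)+(1-\beta(o))Q_P^\star(s,o). \tag{3}
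$$

Terms with the factor $1-\beta(\bot)=0$ are omitted. For every $\mu$ with values in $\mathcal O_{\rm eval}$, the *gap*

$$
g_P^\mu:=U_P^\star-r^\mu-\gamma K_P^\mu U_P^\star \tag{4}
$$

equals $\beta(o)[V_P^\star(s)-Q_P^\star(s,\mu(s))+C(s,\mu(s))]$ at $(s,o)$. It is nonnegative, and it vanishes when $\mu$ is optimal for $P$.

**Proof of the lemma.** For $o=(\pi,\beta)\in\mathcal O$, put $\bar o=(\pi,\max\{\beta,\beta_{\rm eval}\})$, and put $\bar\bot=\bot$. Build the same chain on the full class $\mathcal O$, and define $f(s,o)=U_P^\star(s,\bar o)$ on it. Let $\mu$ take values in $\mathcal O$. Since $C(s,o)=C(s,\bar o)$, the equations (3) give

$$
\begin{aligned}
(r^\mu+\gamma K_P^\mu f)(s,o)&\le\beta(o)V_P^\star(s)+(1-\beta(o))Q_P^\star(s,\bar o)\\
&=f(s,o)+(\beta(\bar o)-\beta(o))\big(Q_P^\star(s,\bar o)-V_P^\star(s)\big).
\end{aligned}
$$

The last term is at most $c(\beta_{\rm eval}-\beta_{\min})$, and it is absent when $o=\bot$. Now evaluate $U_P^\mu-f=G_P^\mu(r^\mu+\gamma K_P^\mu f-f)$ at $(s,\bot)$. Time zero contributes at most zero, and the later times have total weight $\gamma H$. Hence $V_P^\mu-V_P^\star\le\gamma cH(\beta_{\rm eval}-\beta_{\min})$. ∎

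## B. Proof of Lemma 3.1

All meta-policies in this appendix take values in $\mathcal O_{\rm eval}$.

### B.1. Subtracting the value of one-step control

For any kernel $P$, let $W_P$ be the optimal value over the one-step options:

$$
W_P(s)=\max_{\pi\in\Pi}\big\{R(s,\pi(s))-C(s,\pi)+\gamma P(\cdot\mid s,\pi(s))W_P\big\}. \tag{5}
$$

We regard $W_P$ as a function on $\mathcal X$ and define the remainder

$$
y_P:=\rho cH+W_P-U_P^\star.
$$

**Lemma B.1** (Remainder). *For every kernel $P$ and meta-policy $\mu$:*

*(a) $W_P-\gamma K_P^\mu W_P\ge-c$;*

*(b) $y_P-\gamma K_P^\mu y_P+g_P^\mu\ge0$;*

*(c) $0\le y_P\le2\rho\bar RH$ and $y_P(\cdot,\bot)\le\rho cH$.*

*Proof.* Averaging the inequalities implied by (5) over $o'\sim\lambda^\mu(\cdot\mid s,o)$ gives

$$
(W_P-\gamma K_P^\mu W_P)(s,o)\ge\sum_{o'}\lambda^\mu(o'\mid s,o)\big[R(s,\pi_{o'}(s))-C(s,o')\big].
$$

The right side is at least $-c$, which is (a). It also equals $r^\mu(s,o)-(1-\beta(o))C(s,o)$, which is at least $r^\mu(s,o)-\rho c$. By (4),

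$$
y_P-\gamma K_P^\mu y_P+g_P^\mu=\rho c+W_P-\gamma K_P^\mu W_P-r^\mu\ge0,
$$

which is (b).

Take $\mu$ optimal in (b) and apply $G_P^\mu$ to get $y_P\ge0$. Since $1\in B$, we have $W_P\le V_P^\star$, so $y_P(\cdot,\bot)\le\rho cH$. Finally, (3) gives

$$
W_P(s)-U_P^\star(s,o)\le(1-\beta(o))\big(V_P^\star(s)-Q_P^\star(s,o)\big)\le\rho\bar RH.
$$

Together with $c\le\bar R$, this proves (c). ∎

### B.2. Concentration

From now on, $P$ is the true kernel and $(P_0,P_1)$ is one of the ordered pairs $(P,\widehat P)$ and $(\widehat P,P)$. Write $\mathrm{sp}(f)=\max f-\min f$. We call $f:\mathcal X\to\mathbb R$ *$\eta$-accurate for $(P_0,P_1)$* if, for all $s$ and all $o\in\mathcal O_{\rm eval}$,

$$
|(P_1-P_0)_{s,o}f(\cdot,o)|\le\sqrt{\eta\,\mathrm{Var}_{(P_1)_{s,o}}f(\cdot,o)}+\eta\,\mathrm{sp}(f).
$$

Adding a constant to $f$ or changing its sign preserves this property. Set

$$
\alpha=\frac{3L}{n},\qquad\eta_1=\min\Big\{1,\frac{8(|\mathcal S|+L)}{n}\Big\},\qquad\eta_2=\frac{3(L+\log|\mathcal O|)}{n}.
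$$

**Lemma B.2** (Good event). *With probability at least $1-\delta$, all of the following hold:*

*(a) $W_P$ is $\alpha$-accurate and $y_P$ is $\eta_2$-accurate for $(P,\widehat P)$;*

*(b) $W_{\widehat P}$ is $\alpha$-accurate for $(\widehat P,P)$;*

*(c) every function is $\eta_1$-accurate for both ordered pairs.*

*Proof.* Let $\hat p$ be the empirical law of $n$ samples from a law $p$ on $\mathcal S$, and let $f$ be fixed. We use three known inequalities.

- Bernstein's inequality: with probability at least $1-2e^{-x}$, $|(\hat p-p)f|\le\sqrt{2x\mathrm{Var}_pf/n}+x\,\mathrm{sp}(f)/n$.
- Audibert et al. (2009, Theorem 1): with probability at least $1-3e^{-x}$, $|(\hat p-p)f|\le\sqrt{2x\mathrm{Var}_{\hat p}f/n}+3x\,\mathrm{sp}(f)/n$.
- Agrawal (2020, Theorem I.3): $\mathbb E\,e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/n)^{-(|\mathcal S|-1)}$ for $0\le t<n$.

(a) The functions $W_P$ and $y_P$ are deterministic. Apply the second inequality to $W_P$ at each $(s,a)$ with $x=L$, and to $y_P(\cdot,o)$ at each $(s,o)$ with $x=L+\log|\mathcal O|$. The failure probability is at most $6|\mathcal S||\mathcal A|e^{-L}$.

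(b) We use the bracketing idea of Zurek & Chen (2026). Equation (5) describes an ordinary MDP with actions $\{\pi(s):\pi\in\Pi\}$ at $s$ and rewards $\tilde r(s,a)=R(s,a)-\min_{\pi:\pi(s)=a}C(s,\pi)$. Fix one of its pairs $(s,a)$, let $p$ and $\hat p$ be the true and empirical rows, and condition on the samples of all other pairs.

For $u\in\mathcal I$, replace the term $\tilde r(s,a)+\gamma\hat pW$ in the empirical Bellman operator by the constant $u$, and let $W^u$ be the fixed point. It does not depend on $\hat p$. By contraction, $\|W^u-W^{u'}\|_\infty\le|u-u'|$. Also $W^{\hat u}=W_{\widehat P}$ for $\hat u:=\tilde r(s,a)+\gamma\hat pW_{\widehat P}\in\mathcal I$. Define the continuous functions

$$
F(u)=u-\tilde r(s,a)-\gamma pW^u,\qquad\widehat F(u)=u-\tilde r(s,a)-\gamma\hat pW^u,
$$

and $b(u)=\sqrt{\alpha\mathrm{Var}_pW^u}+\alpha\,\mathrm{sp}(W^u)$. Then $\widehat F$ is strictly increasing, $\widehat F(\hat u)=0$, and $F(\hat u)=\gamma(\hat p-p)W_{\widehat P}$.

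We claim that $F(\hat u)\le\gamma b(\hat u)$ with probability at least $1-2e^{-L}$. This is immediate if $\{u\in\mathcal I:F(u)\ge\gamma b(u)\}$ is empty. Otherwise let $u_+$ be the minimum of this set, which does not depend on $\hat p$. Bernstein's inequality gives $|F(u_+)-\widehat F(u_+)|\le\gamma b(u_+)$ with the stated probability. On that event $\widehat F(u_+)\ge0$, so $\hat u\le u_+$. If $\hat u<u_+$, the claim follows from the minimality of $u_+$. If $\hat u=u_+$, it follows from the Bernstein bound itself.

The same argument with $u_-=\max\{u\in\mathcal I:F(u)\le-\gamma b(u)\}$ gives $F(\hat u)\ge-\gamma b(\hat u)$. Over all pairs, the failure probability is at most $4|\mathcal S||\mathcal A|e^{-L}$.

(c) Use the third inequality with $t=n/2$, followed by Markov's inequality. Except with probability $|\mathcal S||\mathcal A|e^{-L}$, every row satisfies

$$
h^2:=\sum_{s'}\big(\sqrt{p(s')}-\sqrt{\hat p(s')}\big)^2\le\mathrm{KL}(\hat p\|p)\le\frac{2(|\mathcal S|+L)}{n}.
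$$

Let $(p_0,p_1)$ be either ordering of $p$ and $\hat p$. For any $f$, put $\bar f=f-p_1f$. Then

$$
(p_1-p_0)f=2\sum(\sqrt{p_1}-\sqrt{p_0})\sqrt{p_1}\,\bar f-\sum(\sqrt{p_1}-\sqrt{p_0})^2\bar f.
$$

By Cauchy–Schwarz, the absolute value is at most $\sqrt{4h^2\mathrm{Var}_{p_1}f}+h^2\mathrm{sp}(f)$. Every function is also trivially $1$-accurate, so (c) follows.

The failure probabilities sum to at most $11|\mathcal S||\mathcal A|e^{-L}=\delta$. ∎

### B.3. Comparing the two models

The next two lemmas are deterministic, so they apply to data-dependent meta-policies. Fix $\mu$ and $(P_0,P_1)$. Write $K_i=K_{P_i}^\mu$ and $G=G_{P_1}^\mu$, and define

$$
e_f=f-\gamma K_0f,\qquad E_f=\gamma G\,|(K_1-K_0)f|.
$$

Since $Ge_f=f+\gamma G(K_1-K_0)f$, every $f$ satisfies

$$
|Ge_f-f|\le E_f. \tag{6}
$$

**Lemma B.3** (Total variance). *Let $f:\mathcal X\to[0,Y]$ be $\eta$-accurate for $(P_0,P_1)$, and put $Z=H\eta Y$. Then $E_f\le\sqrt{8Z\,G(e_f)_+}+4Z$.*

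*Proof.* Each row of $K_1$ is a mixture of rows of $P_1$, with the same weights as for $K_0$. Jensen's inequality and the law of total variance therefore give

$$
|(K_1-K_0)f|\le\sqrt{\eta v}+\eta Y,\qquad v:=K_1f^2-(K_1f)^2.
$$

Next,

$$
\begin{aligned}
\gamma^2v&\le(\gamma K_1-I)f^2+(f-\gamma K_1f)(f+\gamma K_1f)\\
&\le(\gamma K_1-I)f^2+2Y\big((e_f)_++\gamma|(K_1-K_0)f|\big).
\end{aligned}
$$

Applying $G$ and dropping $-f^2$ yields $G(\gamma^2v)\le2Y(G(e_f)_++E_f)$. The rows of $G$ sum to $H$, so Cauchy–Schwarz gives

$$
E_f\le\sqrt{H\eta\,G(\gamma^2v)}+Z\le\sqrt{2Z\,G(e_f)_+}+\sqrt{2ZE_f}+Z.
$$

Use $\sqrt{2ZE_f}\le E_f/2+Z$ and rearrange. ∎

**Lemma B.4** (Comparison). *Suppose that $W_{P_0}$ is $\alpha$-accurate and $y_{P_0}$ is $\eta$-accurate for $(P_0,P_1)$. Define*

$$
\varepsilon(\eta):=\bar RH\big(\sqrt{8H\alpha}+4H\alpha\big)+8\rho\sqrt{c\bar RH^3\eta}+64\rho\bar RH^2\eta.
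$$

*Then, for every $\mu$ and $s$, the function $z=G_{P_1}^\mu g_{P_0}^\mu$ satisfies*

$$
\big|V_{P_0}^\star(s)-V_{P_1}^\mu(s)-z(s,\bot)\big|\le\tfrac12z(s,\bot)+\varepsilon(\eta).
$$

*Proof.* Drop the subscript $P_0$ from $U^\star$, $W$, $y$ and $g^\mu$. By (4), $Ge_{U^\star}=U_{P_1}^\mu+z$. So (6) bounds the left side by $E_{U^\star}\le E_W+E_y$, evaluated at $(s,\bot)$.

The function $f=R_{\max}H-W$ takes values in $[0,\bar RH]$, and $e_f\le\bar R$ by Lemma B.1(a). Lemma B.3 gives

$$
E_W=E_f\le\bar RH\big(\sqrt{8H\alpha}+4H\alpha\big).
$$

Lemma B.1(b) and $g^\mu\ge0$ give $(e_y)_+\le e_y+g^\mu$. Hence $G(e_y)_+\le y+E_y+z$ by (6). By Lemma B.1(c), we may apply Lemma B.3 to $y$ with $Z=2\rho\bar RH^2\eta$:

$$
\begin{aligned}
E_y&\le\sqrt{8Zy}+\sqrt{8ZE_y}+\sqrt{8Zz}+4Z\\
&\le\sqrt{8Zy}+\big(\tfrac12E_y+4Z\big)+\big(\tfrac14z+8Z\big)+4Z.
\end{aligned}
$$

Thus $E_y\le\sqrt{32Zy}+z/2+32Z$. Inserting $y(s,\bot)\le\rho cH$ completes the proof. ∎

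### B.4. Bounding the variance

We work on the event of Lemma B.2. Let $\mu^\star$ be optimal for $P$ over $\mathcal O_{\rm eval}$. If $n<HL$, the trivial bound $\bar RH$ proves Lemma 3.1, so assume $n\ge HL$. Since $c\le\bar R$, any $\eta\le8(d'+L)/n$ with $d'\ge0$ then satisfies

$$
\varepsilon(\eta)\lesssim\bar R\sqrt{\frac{H^3L}{n}}+\rho\left(\sqrt{\frac{c\bar RH^3d'}{n}}+\frac{\bar RH^2d'}{n}\right). \tag{7}
$$

**Dimension $\min\{|\mathcal S|,n\}$.** Apply Lemma B.4 with $\eta_1$ twice: to $(P,\widehat P)$ with $\mu^\star$, and to $(\widehat P,P)$ with $\hat\mu$. The gap vanishes in both cases. Since $V_{\widehat P}^{\mu^\star}\le V_{\widehat P}^\star$,

$$
V_P^\star-V_P^{\hat\mu}\le\big(V_P^\star-V_{\widehat P}^{\mu^\star}\big)+\big(V_{\widehat P}^\star-V_P^{\hat\mu}\big)\le2\varepsilon(\eta_1).
$$

Inequality (7) applies with $d'=\min\{|\mathcal S|,n\}$.

**Dimension $\log|\mathcal O|$.** Suppose also that $n\ge H|\mathcal S|$, so that $H\eta_1\le16$. Put $\varepsilon=\varepsilon(\eta_2)$, $g=g_P^{\hat\mu}$ and $z=G_{\widehat P}^{\hat\mu}g\ge0$. Lemma B.4 for $(P,\widehat P)$, applied to $\hat\mu$ and to $\mu^\star$, gives

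$$
\tfrac12z(\cdot,\bot)-\varepsilon\le V_P^\star-V_{\widehat P}^{\hat\mu}\le V_P^\star-V_{\widehat P}^{\mu^\star}\le\varepsilon.
$$

So $z(\cdot,\bot)\le4\varepsilon$. Because $g(s,o)=\beta(o)g(s,\bot)$, we have

$$
z(s,o)=\beta(o)z(s,\bot)+(1-\beta(o))\,\gamma\widehat P_{s,o}z(\cdot,o).
$$

Evaluating this at a maximizer of $z$ and using $\beta(o)>0$ shows that $z\le4\varepsilon$ everywhere.

Now apply (6) and Lemma B.3 to $f=z$, with the pair $(\widehat P,P)$, the meta-policy $\hat\mu$, and $Z=4\varepsilon H\eta_1$. Here $e_z=g$, and $D:=G_P^{\hat\mu}g$ equals $U_P^\star-U_P^{\hat\mu}$ by (4). Therefore

$$
D\le z+\sqrt{8ZD}+4Z\le4\varepsilon+\tfrac12D+8Z,
$$

so $D\le(8+64H\eta_1)\varepsilon\lesssim\varepsilon$. Inequality (7) applies with $d'=\log|\mathcal O|$. Taking the better of the two bounds proves the first statement of Lemma 3.1.

**Without Assumption 2.1.** Redefine $y_P:=R_{\max}H-U_P^\star$, which lies in $[0,\bar RH]$. Then $y_P-\gamma K_P^\mu y_P+g_P^\mu=R_{\max}-r^\mu\ge0$. So Lemma B.1(b,c) holds with $\rho$ replaced by $1$ and $c$ by $\bar R$. Now $E_{U^\star}=E_y$, and $W_P$ is not needed. The same proof bounds the variance by a constant times

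$$
\bar RH\Big(\sqrt{H(d+L)/n}+H(d+L)/n\Big).
$$

Taking the minimum with $\bar RH$ gives the second statement. ∎

## C. Proof of Corollary 3.3

If $cn<\bar RHd$, then $cH\le\sqrt{c\bar RH^3d/n}$. The choice $\beta_{\rm eval}=1$ removes the last term of Theorem 3.2, and the first term is at most $(1-\beta_{\min})cH$.

Otherwise $\bar RH^2d/n\le\sqrt{c\bar RH^3d/n}\le cH$. The choice $\beta_{\rm eval}=\beta_{\min}$ removes the first term, and the last term is at most $2\kappa(1-\beta_{\min})\sqrt{c\bar RH^3d/n}$. ∎

## D. Proof of Lemma 4.1

Rescale so that $R_{\max}=1$. Then $0<c\le1$ and $H\ge2$. Take $C\equiv c$. If $O_t$ is the option acting at time $t$, the expected discounted deliberation cost is

$$
c+c\sum_{t\ge1}\gamma^t\,\mathbb E\,\beta(O_{t-1}). \tag{8}
$$

Its minimum is $c_0:=c(1+\gamma H\beta_{\min})$, attained by using only the rate $\beta_{\min}$. A *sink* is an absorbing state with zero reward.

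### D.1. Part (a)

Let $\Pi$ consist of the constant-action policies, and let one state be a sink. In any other state $i$, action $a$ has reward $1$, leads to the sink with probability $q_{ia}$, and otherwise stays in $i$. If $\mu(i)$ uses action $a$, its discounted reward from $i$ is $v(q_{ia})$, where $v(q)=1/(1-\gamma+\gamma q)$. For $q\le1/H$, we have $|v'(q)|\ge H^2/8$. Put

$$
m=(|\mathcal S|-1)(|\mathcal A|-1),\quad J=\max\{m,1/\delta\},\quad p=\frac1{2H},\quad\zeta=\min\Big\{\frac12,\frac14\sqrt{\frac{H\log J}{n}}\Big\}.
$$

In the base instance, $q_{i1}=p$ and $q_{ia}=p(1+\zeta)$ for $a\ne1$. Each of $m$ alternatives changes one $q_{ia}$ with $a\ne1$ to $p(1-\zeta)$. Let $\mathbb P_0$ and $\mathbb P_{ia}$ be the laws of the data, and let $\mathcal E$ be the event that the learner uses action $1$ in every non-sink state.

Suppose that its risk is below $p\zeta H^2/8=\zeta H/16$. Then $\mathbb P_0(\mathcal E)\ge1-\delta$, and $\mathbb P_{ia}(\mathcal E)\le\delta$ for every alternative. The $\chi^2$ divergence between the Bernoulli laws with means $p(1\pm\zeta)$ is at most $16p\zeta^2$ in either direction. Hence $1+\chi^2\le e^{16np\zeta^2}\le\sqrt J$ between $\mathbb P_0$ and $\mathbb P_{ia}$, again in either direction.

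- If $J=1/\delta$, Cauchy–Schwarz gives $(1-\delta)^2\le\sqrt J\,\delta\le1/4$, which is false.
- If $J=m$, let $\overline{\mathbb P}$ be the average of the $\mathbb P_{ia}$. Their likelihood ratios are independent under $\mathbb P_0$, so $\chi^2(\overline{\mathbb P}\|\mathbb P_0)\le\sqrt m/m\le1/4$. The total variation distance is then at most $1/4$, which contradicts $\mathbb P_0(\mathcal E)-\overline{\mathbb P}(\mathcal E)\ge1-2\delta$.

Thus $\mathcal R^\star\ge\zeta H/16$. Since $L\le\log(44m/\delta)\le4\log J$, part (a) follows.

### D.2. A family with rare states

Let $k=\min\{\lfloor(|\mathcal S|-3)/2\rfloor,\lfloor\log_2N\rfloor\}$, so that $k\ge d_N/6$. There is a *hub*, an absorbing *goal* with reward $1$, and $2k$ *leaves* $(i,\sigma)$ with $i\le k$ and $\sigma=\pm1$. All remaining states are sinks. The family has parameters $p,\zeta\in(0,1]$ and an unknown vector $\theta\in\{\pm1\}^k$.

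At the hub and at the leaves, one *safe* action has reward $1$. Every other action is *fatal*: it has reward $0$ and leads to a sink. The safe action at the hub stays there with probability $1-p$ and moves to $(i,\sigma)$ with probability $p(1+\sigma\theta_i\zeta)/(2k)$. The safe action at a leaf leads to the goal in part (b), and to the hub in part (c).

Let $\Pi=\{\pi_w:w\in\{\pm1\}^k\}$, where $\pi_w$ is safe at the hub and at each $(i,w_i)$, and fatal at each $(i,-w_i)$. Write $\phi(w)$ for the fraction of coordinates in which $w$ differs from $\theta$. The probability of moving from the hub to a leaf where $\pi_w$ is fatal is

$$
q(w)=\tfrac12p(1-\zeta)+p\zeta\,\phi(w)\le p. \tag{9}
$$

The option that a learner selects at the hub defines an estimate $w$ of $\theta$. Flipping one coordinate of $\theta$ changes only one transition row. The squared Hellinger distance between the two rows, normalized as in Lemma B.2, is

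$$
\frac pk\big(\sqrt{1+\zeta}-\sqrt{1-\zeta}\big)^2\le\frac{2p\zeta^2}{k}.
$$

Squared Hellinger distance is subadditive over samples, and its square root bounds total variation. So if $np\zeta^2\le k/8$, neighboring data laws are within total variation $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator then has $\mathbb E_\theta\phi(w)\ge1/4$ for some $\theta$. As $\phi\le1$, this $\theta$ satisfies

$$
\mathbb P_\theta\big(\phi(w)\ge1/8\big)\ge1/7>\delta. \tag{10}
$$

### D.3. Part (b)

Take $p=c/H$ and $\zeta=\min\{1,\sqrt{k/(8np)}\}$. Let $\mu$ select $(\pi_w,\beta)$ at the hub, and start there. This option is the only one that acts before a leaf is reached. Put

$$
\tau:=\sum_{t\ge1}\gamma^t(1-p)^{t-1}=\frac{\gamma}{1-\gamma+\gamma p}\ge\frac H4.
$$

By (8), the deliberation cost is at least $c_0+\tau c(\beta-\beta_{\min})$. With probability $(1-p)^{t-1}q(w)(1-\beta)$, the option reaches one of its fatal leaves at time $t$ and does not terminate there. This forfeits a discounted reward of $\gamma^tH$. Hence

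$$
V_M^\mu(\text{hub})\le H-c_0-\tau\big[c(\beta-\beta_{\min})+(1-\beta)Hq(w)\big].
$$

Equality holds for a meta-policy that uses $\beta_{\min}$ everywhere, selects $\pi_\theta$ at the hub, and selects at each leaf a policy that is safe there. Subtracting the two values gives

$$
\mathrm{Loss}(\mu)\ge\tau\big[(\beta-\beta_{\min})(c-Hq(w))+(1-\beta_{\min})H(q(w)-q(\theta))\big].
$$

The first term is nonnegative because $Hq(w)\le Hp=c$. By (9) and (10), there is an instance on which, with probability greater than $\delta$,

$$
\mathrm{Loss}(\mu)\ge\frac{(1-\beta_{\min})cH\zeta}{32}=\frac{1-\beta_{\min}}{32}\min\left\{cH,\sqrt{\frac{cH^3k}{8n}}\right\}.
$$

### D.4. Part (c)

Take $\zeta=1$ and $p=\min\{1,k/(8n)\}$, so that $p\ge d_N/(48n)$. Safe actions at the leaves now return to the hub. In both $M$ and $\widehat M$, the hub can only lead to itself or to leaves $(i,\theta_i)$. Thus $\pi_\theta$ collects the maximal reward $H$ from the hub in both models.

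It follows that the optimal hub value in $\widehat M$ over $\mathcal O_{\rm eval}$ is $H-c(1+\gamma H\beta_{\rm eval})$. By (8), selecting a larger rate at the hub is strictly worse. So $\hat\mu(\text{hub})=(\pi_w,\beta_{\rm eval})$ for some $w$.

In $M$, always selecting $(\pi_\theta,\beta_{\min})$ has maximal reward and minimal cost from the hub. Therefore $\mathrm{Loss}(\hat\mu)\ge H\psi$, where $\psi=\mathbb E\gamma^T$ and $T\le\infty$ is the time of the first fatal action of $\hat\mu$ started at the hub.

Call the agent *ready* when it is at the hub and about to act with the option $\hat\mu(\text{hub})$. From a ready time, let $b$ be the probability of a fatal action at the next time step. Let $a$ be the probability of being ready again within two steps. Then $b\ge\rho q(w)$.

If neither event occurs, the agent must have entered a leaf, switched options there, and returned to the hub without the new option terminating. This has probability at most $p\rho$, so $1-a\le b+\rho p$. The Markov property gives $\psi\ge\gamma b+\gamma^2a\psi$. Since $1-\gamma^2a\le2/H+(1-a)$,

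$$
\psi\ge\frac{\gamma b}{2/H+b+\rho p}\ge\frac{\gamma\rho q(w)}{2/H+2\rho p}.
$$

The second step uses monotonicity in $b$ and $q(w)\le p$. By (9) and (10), there is an instance on which $q(w)\ge p/8$ with probability greater than $\delta$. On that event,

$$
\mathrm{Loss}(\hat\mu)\ge\frac H{32}\cdot\frac{\rho pH}{1+\rho pH}\ge\frac H{64}\min\{1,\rho pH\}.
$$

### D.5. Part (d)

Make every state a sink. By (8), every meta-policy over $\mathcal O_{\rm eval}$ pays at least $c_0+\gamma cH(\beta_{\rm eval}-\beta_{\min})$, whereas the optimum over $\mathcal O$ pays $c_0$. ∎

## E. Proofs of Theorem 4.2 and Corollary 4.3

On every instance, $\bar R\le2R_{\max}$ and $\log|\mathcal O|\le2\log N$. If $N=\infty$ or $n\ge H|\mathcal S|$, it follows that $d\le2d_N$. Note also that

$$
cH\sqrt\xi=\sqrt{cR_{\max}H^3d_N/n},\qquad cH\xi=R_{\max}H^2d_N/n.
$$

Theorem 3.2 and the trivial bound $\bar RH$ now give the upper bound of Theorem 4.2.

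For the lower bound, it suffices to treat each of the four summands separately, capped at $R_{\max}H$. We have $\mathcal R(\beta)\ge\mathcal R^\star$. Parts (a), (c) and (d) of Lemma 4.1 therefore cover all summands except $(1-\beta)cH\sqrt\xi$. If $\xi\le1$, this summand is covered by part (b), since $1-\beta\le1-\beta_{\min}$. If $\xi>1$, it is at most $(1-\beta)cH\xi$ and is covered by part (c).

For Corollary 4.3, the lower bound follows by averaging parts (a) and (b) of Lemma 4.1. The upper bound is Corollary 3.3, combined with $d\le2d_N$ and the trivial bound $\bar RH$. ∎
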